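# A Short Proof of the Plotkin–Shmoys–Tardos Theorem for Fractional Packing and Covering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Plotkin, Shmoys & Tardos proved that, for $0<\epsilon\le1$, a fractional packing problem with $m$ constraints and known width $\rho\ge1$ can be solved to within a factor $1+\epsilon$, or shown to be infeasible, with $O(\epsilon^{-2}\rho\log(m/\epsilon))$ calls to a linear optimization subroutine. This paper proves the theorem, with at most $1+6\rho\epsilon^{-2}\ln m$ calls, from a single chain of inequalities. After $t$ calls, each constraint is priced at the $t$th power of the reciprocal of a slack. The arithmetic-geometric mean inequality then shows that the total price falls geometrically. No Taylor estimate, regret bound or scaling is needed.

The same prices give short proofs of their covering and general theorems. They also give the three randomized theorems for a product of $k$ sets, in which $\rho$ bounds the sum of the widths of the factors. As in the original paper, arithmetic is exact.

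## 1 Introduction

Suppose that we can minimize linear functions over a convex set $P\subseteq\mathbf R^n$, and that we want a point of $P$ that also satisfies $m$ inequalities $Ax\le b$. When $A$ and the points of $P$ are nonnegative and $b>0$, this is a *fractional packing problem*. Reversing the inequalities, and maximizing instead of minimizing, gives a *fractional covering problem*. In both cases the *width* is $\rho=\max_i\max_{x\in P}a_ix/b_i$, where $a_i$ is row $i$ of $A$.

The main theorem of Plotkin, Shmoys & Tardos [9, Theorem 2.5] concerns packing. For $0<\epsilon\le1$, it says that $O(\epsilon^{-2}\rho\log(m/\epsilon))$ minimizations suffice either to find $x\in P$ with $Ax\le(1+\epsilon)b$, or to prove that no $x\in P$ has $Ax\le b$. There are companion theorems for covering and for arbitrary inequalities. Each has a randomized version for $P=P^1\times\cdots\times P^k$, in which a call optimizes over only one factor.

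We prove all six theorems, with the bounds in Figure 1. The deterministic bounds in the last column are already known [1, 11], and there our contribution is the proof. As in [1, 11], the procedure differs from that of [9], while the subroutine and the guarantee are the same. We do not revisit the integer version, the width reductions or the applications in [9].

| Problem | Theorem of [9] | Calls in [9] | Calls here |
|---|---|---|---|
| Packing | 2.5 | $\epsilon^{-2}\rho\log\frac m\epsilon$ | $\epsilon^{-2}\rho\log m$ |
| Packing, $k$ factors | 2.7 | $\epsilon^{-2}\rho\log\frac m\epsilon+k\log\frac\rho\epsilon$ | $\epsilon^{-2}\rho\log m+k\log\frac\rho\epsilon$ |
| Covering | 3.7 | $\epsilon^{-2}\rho\log\frac m\epsilon+\rho\log^2m+m$ | $\epsilon^{-2}\rho\log m$ |
| Covering, $k$ factors | 3.9 | $\epsilon^{-2}\rho\log\frac m\epsilon+\rho\log^2m+mk+k\log\frac1\epsilon$ | $\epsilon^{-2}\rho\log m+k\log\frac1\epsilon$ |
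| General | 4.5 | $\epsilon^{-2}\rho^2\log\frac{m\rho}\epsilon$ | $\epsilon^{-2}\rho^2\log m$ |
| General, $k$ factors | 4.7 | $\epsilon^{-2}\rho^2\log\frac{m\rho}\epsilon+k\log\frac\rho\epsilon$ | $\epsilon^{-2}\rho^2\log m+k\log\frac\rho\epsilon$ |

*Figure 1: Orders of growth of the number of calls, apart from trivial cases of small width. With $k$ factors the bounds are expectations and, as in the proofs of [9], $\rho$ is at least the sum of the widths of the factors. Section 4 defines width for the general problem.*

The proof in [9] uses an exponential potential, two relaxed optimality conditions, a second-order Taylor estimate and two stages of scaling. Grigoriadis & Khachiyan [5] independently developed a related method.

The simplest earlier proofs that we know are those of Young [11] and of Arora, Hazan & Kale [1]. Both bound the total of a system of multiplicative weights from above, and bound a single weight from below by convexity. They then take logarithms and compare the two bounds, using a second-order estimate of $\ln(1\pm\epsilon)$. With exponential weights the lower bound becomes an identity, but an estimate of the exponential function takes its place.

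In our proof the current point $x$ is the average of the $t$ points found so far, and row $i$ has a price proportional to
$$(K-a_ix/b_i)^{-t},\qquad K=3\rho/\epsilon .$$
Averaging in one more point turns the slack $K-a_ix/b_i$ into an arithmetic mean of $t+1$ numbers, just as its exponent becomes $t+1$. The arithmetic-geometric mean inequality (AM–GM) therefore applies directly. It leaves a fraction, which we bound by noting that the denominator lies between $K-\rho$ and $K$.

Thus one convexity step remains, while the second-order estimate and the comparison of two bounds disappear. Young's proof is already short, so this saving is necessarily only a matter of a few steps.

The saving is larger for the randomized theorems, which do not follow from the deterministic arguments of [1, 11]. Young suggests sampling a factor but does not analyze it. Kolmogorov [7] has recently analyzed both random and cyclic choices of the factor, and he allows packing and covering rows together. His bounds are of order at least $k\epsilon^{-2}$, so they do not give those of [9] when $\rho$ is much smaller than $k$. We obtain the full bounds from the same chain of inequalities and Markov's inequality. The scaling phases, random optimality tests and theorem on probabilistic recurrences used in [9] are not needed.

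Several ingredients are borrowed.

- Averaging best responses is Brown's fictitious play [2].
- Reciprocals of slacks occur in the flow deviation method [3] and in logarithmic potential methods [6].
- Driving a potential below 1 to exclude every violated row is the device of pessimistic estimators [10, 11] and of boosting [4].
- The sampling distribution is adapted from [9], and the averaged dual solution from [11].
- Steps of order $k/t$ in one random factor occur in the block-coordinate Frank–Wolfe method [8].

What we have not seen elsewhere is the reciprocal slack raised to the iteration count, and the analysis that it permits.

We use the model of [9], with exact real arithmetic and unit-cost exponentiation, and the widths (or upper bounds on them) are given. In asymptotic bounds, every logarithm is taken to be at least 1.

## 2 The Fractional Packing Problem

The problem of this section is the following.

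> PACKING: Given a convex set $P$ of nonnegative vectors, an $m\times n$ matrix $A\ge0$ and a vector $b>0$, find $x\in P$ with $Ax\le b$.

Such a point is an *exact solution*, and a point $x\in P$ with $Ax\le(1+\epsilon)b$ is an *$\epsilon$-approximate solution*. The set $P$ is accessed through a subroutine:
$$\text{given } y\ge0,\text{ return a point }\tilde x\in P\text{ that minimizes } y^\top Ax. \tag{1}$$

Call $u_i(x)=a_ix/b_i$ the *load* of row $i$. We use only two facts about the loads. They are affine functions from $P$ to $[0,\rho]$, and for any $y\ge0$ one call minimizes $\sum_iy_iu_i(x)$. We assume $\rho\ge1$, since otherwise every point of $P$ is an exact solution.

For $y\ge0$ let
$$C(y)=\min_{x\in P}\sum_iy_i\,(u_i(x)-1).$$
An exact solution makes every term of the sum nonpositive. Hence $C(y)>0$ proves that there is no exact solution, and we then call $y$ a *certificate*.

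**The Algorithm.** Fix $0<\epsilon\le1$, and define
$$K=\frac{3\rho}{\epsilon},\qquad r(u)=\frac{K-1-\epsilon}{K-u}.$$
For $u<K$ the number $r(u)$ is positive, and it exceeds 1 exactly when $u>1+\epsilon$. The procedure in Figure 2 uses the prices $y_i=r(u_i(x))^t$. We write $\Phi=\sum_iy_i$.

> AVERAGE-PACKING$(\epsilon)$
> $t\leftarrow0$; $y\leftarrow(1,\dots,1)$.
> **While** $\sum_iy_i\ge1$
> &emsp;Find $\tilde x\in P$ attaining $C(y)$. If $C(y)>0$, return the certificate $y$.
> &emsp;$x\leftarrow(tx+\tilde x)/(t+1)$; $t\leftarrow t+1$.
> &emsp;$y_i\leftarrow r(u_i(x))^t$ for every row $i$.
> **Return** $x$.

*Figure 2: Procedure AVERAGE-PACKING. The first iteration sets $x=\tilde x$.*

**Lemma 2.1** An iteration that does not return a certificate multiplies $\Phi$ by at most $1-\epsilon^2/(6\rho)$.

*Proof:* Let $u_i$, $\tilde u_i$ and $u_i'$ be the loads of the old point, of $\tilde x$ and of the new point. The slack $K-u_i'$ is the arithmetic mean of $t$ copies of $K-u_i$ and one copy of $K-\tilde u_i$. So AM–GM gives $r(u_i')^{t+1}\le y_i\,r(\tilde u_i)$. Since $0\le\tilde u_i\le\rho$ and $\sum_iy_i\tilde u_i\le\Phi$, the new total price satisfies
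$$\Phi'\le\sum_iy_i\,r(\tilde u_i)=\sum_iy_i\Big(1+\frac{\tilde u_i-(1+\epsilon)}{K-\tilde u_i}\Big)\le\Phi\Big(1+\frac1{K-\rho}-\frac{1+\epsilon}K\Big).$$
As $K/(K-\rho)=3/(3-\epsilon)\le1+\epsilon/2$, the last factor is at most $1-\epsilon/(2K)=1-\epsilon^2/(6\rho)$. ∎

**Theorem 2.2** For $0<\epsilon\le1$ and $\rho\ge1$, AVERAGE-PACKING returns an $\epsilon$-approximate solution or a certificate after at most $1+6\rho\epsilon^{-2}\ln m$ calls to (1).

*Proof:* If an iteration begins with counter $t$, then $1\le\Phi\le m(1-\epsilon^2/(6\rho))^t$, and so $t\le6\rho\epsilon^{-2}\ln m$. A returned point $x$ lies in $P$ by convexity. All of its prices are below 1, so all of its loads are below $1+\epsilon$. ∎

Between calls the procedure computes $Ax$ for the new point and does $O(m)$ further work on loads and prices. (The vector $A\tilde x$ can be read off from consecutive values of $Ax$.) This completes the proof of the main theorem of [9].

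Powers can be avoided by using the multiplicative update $y_i\leftarrow y_i\,r(\tilde u_i)$. The display in Lemma 2.1 then begins with an equality. AM–GM gives $y_i\ge r(u_i(x))^t$ by induction, which is all that Theorem 2.2 needs.

**Randomized Version.** Now let $P=P^1\times\cdots\times P^k$, and write $u_i(x)=\sum_\ell u_i^\ell(x^\ell)$, where $u_i^\ell$ is an affine function from $P^\ell$ to $[0,\rho^\ell]$. Following [9], we put $\rho=\sum_\ell\rho^\ell$, which may exceed the width of $P$. Again we may assume $\rho\ge1$. A *block call* minimizes $\sum_iy_iu_i^\ell(x^\ell)$ over one factor $P^\ell$. With $k$ block calls we can find a point of $P$, or evaluate $C$.

We make three changes to the procedure. First, an iteration moves a single random factor. The step is lengthened by a factor $\gamma$, chosen so that the current load cancels from the analysis. Second, the exponent $t$ starts small and grows by an amount $w\le1$, so that every step stays inside $P$. Third, the normalized prices are accumulated in a vector $z$, which is tested once at the end.

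Keep the formula for $r$, but now take
$$K=\frac{40\rho}\epsilon,\qquad\gamma=\frac{K+4\rho}{K-4\rho},\qquad\delta=\frac{\epsilon^2}{88\rho},\qquad p_\ell=\frac1{2k}+\frac{\rho^\ell}{2\rho}.$$
The $p_\ell$ sum to 1, and
$$\gamma^2=1+\frac{40\epsilon}{(10-\epsilon)^2}\le1+\frac\epsilon2,\qquad\frac{\epsilon/2}{K+4\rho}\ge\delta. \tag{2}$$
In particular $\gamma\le3/2$. The procedure is given in Figure 3.

> RANDOM-PACKING$(\epsilon)$
> $x\leftarrow$ any point of $P$; $t\leftarrow k\epsilon/\rho$; $z\leftarrow0$; $T\leftarrow4k+\delta^{-1}\ln(2m)$.
> **While** $t<T$
> &emsp;$y_i\leftarrow r(u_i(x))^t$ for every row $i$; $w\leftarrow\min\{1,t/(3k)\}$; $\sigma\leftarrow w/(t+w)$.
> &emsp;Draw $\ell$ with probability $p_\ell$, and find $\tilde x^\ell\in P^\ell$ minimizing $\sum_iy_iu_i^\ell$.
> &emsp;$x^\ell\leftarrow x^\ell+(\gamma\sigma/p_\ell)(\tilde x^\ell-x^\ell)$; $z\leftarrow z+wy/\sum_iy_i$; $t\leftarrow t+w$.
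> **Return** $x$ if it is $\epsilon$-approximate, or else $z$ if $C(z)>0$. Otherwise report failure.

*Figure 3: Procedure RANDOM-PACKING.*

Since $\sigma\le1/(3k)$ and $p_\ell\ge1/(2k)$, we have $\gamma\sigma/p_\ell\le1$, so $x$ remains in $P$. Let $\Phi=\sum_ir(u_i(x))^t$, and let primes denote values after an iteration.

**Lemma 2.3** Let $\beta=(1+\epsilon/2)/(K+4\rho)$. Given the state at the start of an iteration,
$$\mathbf E\,\Phi'\le(1-\delta w)\,\Phi+\beta w\,C(y). \tag{3}$$

*Proof:* Let $\tilde x=(\tilde x^1,\dots,\tilde x^k)$ consist of the points that the $k$ block calls would return. This point attains $C(y)$. Fix a row $i$, and let $u$, $\tilde u$ and $u'$ be its loads at $x$, $\tilde x$ and $x'$. The random variables
$$v=u_i^\ell(x^\ell)/p_\ell,\qquad\tilde v=u_i^\ell(\tilde x^\ell)/p_\ell$$
lie in $[0,2\rho]$ and have means $u$ and $\tilde u$.

Put $g=u+\gamma(\tilde v-v)$. Then $|g|\le4\rho$ and $u'=(1-\sigma)u+\sigma g$. Apply weighted AM–GM first to the slacks $K-u$ and $K-g$, and then to the numbers $r(g)$ and 1. This gives
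$$r(u')^{t+w}\le r(u)^t\,r(g)^w\le y_i\big(1+w\,(r(g)-1)\big). \tag{4}$$
As in Lemma 2.1, we give the positive terms the smallest denominator and the negative terms the largest:
$$r(g)-1=\frac{g-1-\epsilon}{K-g}\le\frac{u+\gamma\tilde v}{K-4\rho}-\frac{\gamma v+1+\epsilon}{K+4\rho}=\frac{\gamma(u-v)+\gamma^2\tilde v-1-\epsilon}{K+4\rho}.$$
The term $u-v$ has mean 0. By (2), therefore, $\mathbf E\,r(g)-1\le\beta(\tilde u-1)-\delta$. Take expectations in (4) and sum over the rows. ∎

**Lemma 2.4** RANDOM-PACKING reports failure with probability at most $1/2$.

*Proof:* Let $\Psi=\Phi\,e^{\delta t-\beta C(z)}$. Since $C$ is a minimum of linear functions, $C(z')\ge C(z)+wC(y)/\Phi$. By (3),
$$\mathbf E\,\Phi'\le\Phi\,e^{-\delta w+\beta wC(y)/\Phi}.$$
Neither $t'$ nor $z'$ depends on the index drawn in this iteration, so $\mathbf E\,\Psi'\le\Psi$.

At the start we have
$$t\le k\qquad\text{and}\qquad r(u_i(x))^t\le e^{3\delta k}\ \text{ for all } i, \tag{5}$$
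because $t=k\epsilon/\rho$ and $r(u_i(x))\le K/(K-\rho)\le1+\epsilon/39$. So $\Psi$ starts at no more than $me^{4\delta k}$. The number of iterations is not random, and hence the final value of $\Psi$ has mean at most $me^{4\delta k}$.

If the procedure fails, then at the end $\Phi>1$ and $C(z)\le0$, so $\Psi>e^{\delta T}=2me^{4\delta k}$. Markov's inequality completes the proof. ∎

**Theorem 2.5** Let $0<\epsilon\le1$, $P=P^1\times\cdots\times P^k$ and $\rho=\sum_\ell\rho^\ell\ge1$. Repeating RANDOM-PACKING until it succeeds yields an $\epsilon$-approximate solution or a certificate. The answer is always correct, and the expected number of block calls is $O(\epsilon^{-2}\rho\log m+k\log(\rho/\epsilon))$.

*Proof:* Every answer is checked before it is returned, and by Lemma 2.4 the expected number of runs is at most 2.

While $t<3k$, each iteration multiplies $t$ by $1+1/(3k)$, so $3k$ such iterations at least double it. There are therefore at most $3k\lceil\log_2(3\rho/\epsilon)\rceil$ of them. Afterwards $w=1$, and at most $T$ iterations remain. The initial point and the final test take $2k$ more block calls. ∎

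The work between calls is again the computation of $Ax$ and $O(m)$ further operations, together with the drawing of $\ell$.

## 3 The Fractional Covering Problem

The data $P$, $A$ and $b$ are as in Section 2.

> COVERING: Find $x\in P$ with $Ax\ge b$.

An $\epsilon$-approximate solution is now a point of $P$ with $Ax\ge(1-\epsilon)b$, and each call or block call maximizes instead of minimizing. If $\rho<1$ there is no exact solution, so we assume $\rho\ge1$. Redefine
$$C(y)=\min_{x\in P}\sum_iy_i\,(1-u_i(x)),\qquad r(u)=\frac{K+1-\epsilon}{K+u}.$$
A vector $y\ge0$ with $C(y)>0$ is again a certificate. For $u>-K$ the number $r(u)$ is positive, and it exceeds 1 exactly when $u<1-\epsilon$. The AM–GM steps of Section 2 apply with $K+u$ in place of $K-u$.

**The Algorithm.** We run the procedure of Figure 2 with these definitions and $K=3\rho/\epsilon$.

**Theorem 3.1** For $0<\epsilon<1$ and $\rho\ge1$, this procedure returns an $\epsilon$-approximate solution to the covering problem or a certificate after at most $1+6\rho\epsilon^{-2}\ln m$ calls.

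*Proof:* If an iteration returns no certificate, then $\sum_iy_i\tilde u_i\ge\Phi$. Hence
$$\Phi'\le\sum_iy_i\,r(\tilde u_i)=\sum_iy_i\Big(1+\frac{1-\epsilon-\tilde u_i}{K+\tilde u_i}\Big)\le\Phi\Big(1+\frac{1-\epsilon}K-\frac1{K+\rho}\Big).$$
As $K/(K+\rho)\ge1-\epsilon/2$, the last factor is at most $1-\epsilon^2/(6\rho)$. The calls are counted as in Theorem 2.2. Once $\Phi<1$, every load exceeds $1-\epsilon$. ∎

**Randomized Version.** Take $K$, $\gamma$, $\delta$ and $p_\ell$ as for RANDOM-PACKING. Run the procedure of Figure 3 with the new $r$ and $C$ and with maximizing block calls. Start at $t=k\epsilon$, and shorten the step from $\gamma\sigma/p_\ell$ to $\sigma/(\gamma p_\ell)$. Repeat until it succeeds.

**Theorem 3.2** Let $0<\epsilon<1$, $P=P^1\times\cdots\times P^k$ and $\rho=\sum_\ell\rho^\ell\ge1$. This algorithm yields an $\epsilon$-approximate solution to the covering problem or a certificate. The answer is always correct, and the expected number of block calls is $O(\epsilon^{-2}\rho\log m+k\log(1/\epsilon))$.

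*Proof:* Use the notation of Lemma 2.3, but with $g=u+(\tilde v-v)/\gamma$. Again $|g|\le4\rho$ and $u'=(1-\sigma)u+\sigma g$, so (4) holds. Moreover,
$$r(g)-1=\frac{1-\epsilon-g}{K+g}\le\frac{1-\epsilon+v/\gamma}{K-4\rho}-\frac{u+\tilde v/\gamma}{K+4\rho}=\frac{(v-u)/\gamma+1-\epsilon-\tilde v/\gamma^2}{K-4\rho}.$$
By (2), $\gamma^{-2}\ge1-\epsilon/2$ and $(\epsilon/2)/(K-4\rho)\ge\delta$. Therefore $\mathbf E\,r(g)-1\le\beta(1-\tilde u)-\delta$, where now $\beta=(1-\epsilon/2)/(K-4\rho)$. Taking expectations in (4) and summing over the rows gives (3).

At the start, $t=k\epsilon$ and $r(u_i(x))\le1+1/K=1+\epsilon/(40\rho)$, so (5) holds as well. With (3) and (5) established, the proof of Lemma 2.4 shows that a run fails with probability at most $1/2$.

The calls are counted as in Theorem 2.5, except that $t$ now reaches $3k$ within $3k\lceil\log_2(3/\epsilon)\rceil$ iterations. ∎

## 4 The General Problem

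Finally we remove the sign conditions.

> GENERAL: Given a convex set $P\subseteq\mathbf R^n$ and arbitrary $A$ and $b$, find $x\in P$ with $Ax\le b$.

We have the subroutine (1) and a tolerance vector $d>0$. An $\epsilon$-approximate solution is a point of $P$ with $Ax\le b+\epsilon d$, and the width is $\max_i\max_{x\in P}|a_ix-b_i|/d_i$. Let $\rho$ be an upper bound on the width. We assume $\rho>\epsilon$, since otherwise every point of $P$ is $\epsilon$-approximate.

**The Algorithm.** Because Section 2 allows affine loads, a shift reduces this problem to packing.

**Theorem 4.1** For $0<\epsilon<\rho$, at most $1+12\rho^2\epsilon^{-2}\ln m$ calls to (1) suffice to find an $\epsilon$-approximate solution to the general problem or to prove that it has no exact solution.

*Proof:* The loads $u_i(x)=1+(a_ix-b_i)/(\rho d_i)$ lie in $[0,2]$. A call to (1) with the vector $(y_i/d_i)$ minimizes $\sum_iy_iu_i(x)$. A point is an exact solution if and only if all loads are at most 1, and it is $\epsilon$-approximate if and only if all are at most $1+\epsilon/\rho$. Apply Theorem 2.2 with width 2 and error $\epsilon/\rho$. ∎

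**Randomized Version.** Let $P=P^1\times\cdots\times P^k$ and $a_ix=\sum_\ell a_i^\ell x^\ell$. Suppose that, for every $i$, the function $a_i^\ell x^\ell/d_i$ varies by at most $2\rho^\ell$ over $P^\ell$. This holds if $\rho^\ell$ is the width of $P^\ell$, as in [9]. We also require $\sum_\ell\rho^\ell\le\rho$, which the proof of Theorem 4.7 in [9] uses as well.

**Theorem 4.2** Suppose that $\rho$ bounds both the width of $P$ and $\sum_\ell\rho^\ell$, and let $0<\epsilon<\rho$. A randomized algorithm finds an $\epsilon$-approximate solution to the general problem or proves that it has no exact solution. The answer is always correct, and the expected number of block calls is $O(\epsilon^{-2}\rho^2\log m+k\log(\rho/\epsilon))$.

*Proof:* Enlarge the $\rho^\ell$ so that they sum to $\rho$, and find a point $x_0\in P$ with $k$ block calls. Define
$$f_i^\ell(x^\ell)=\frac{a_i^\ell(x^\ell-x_0^\ell)}{d_i}+\frac{\rho^\ell}\rho\cdot\frac{a_ix_0-b_i}{d_i},\qquad u_i^\ell=\frac{3\rho^\ell+f_i^\ell}{3\rho}.$$
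Then $|f_i^\ell|\le3\rho^\ell$, so $u_i^\ell$ takes values in $[0,2\rho^\ell/\rho]$. These upper bounds sum to 2, and
$$\sum_\ell u_i^\ell(x^\ell)=1+\frac{a_ix-b_i}{3\rho d_i}.$$
A block call with the vector $(y_i/d_i)$ minimizes $\sum_iy_iu_i^\ell$. Apply Theorem 2.5 with total width 2 and error $\epsilon/(3\rho)$. ∎
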